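# ESTIMATION OF A SPECTRAL DENSITY ANALYTIC ON A BAND: THE ROLE OF THE DECAY OF CORRELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the spectral density of a stationary Gaussian sequence coincides on a band $[a,b]\subset(0,\pi)$ with a function analytic and bounded in a given bounded region. Ibragimov found that the minimax rate in $L_p[a,b]$ deteriorates from $p=4$ on. We determine how this effect depends on a bound $|r(k)|\le Ke^{-w(k)}$ for the correlations, assuming that $w(t)/t$ is nonincreasing and $w(t)/t^\beta$ is nondecreasing for some $\beta>0$. The order of the risk is found for all $1\le p\le\infty$. For $p>4$ Ibragimov's rates hold if and only if $w(t)=O(t^{1/3})$. The deterioration disappears if and only if $\sum w(k)/k^2=\infty$. When this series converges and the region is simply connected and symmetric, we also find the exact asymptotics of the risk: the bound on the correlations acts as a widening of the band by an explicit amount.

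*Key words and phrases.* Spectral density, analytic functions, minimax risk, exact constants, quasianalytic classes.

## 1. Introduction.

Suppose that we see $T$ consecutive values $X_1,\dots,X_T$ of a real centred stationary Gaussian sequence with correlations
$$r(k)=\mathbf EX_0X_k=\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda,$$
and wish to recover $f$ on a band $[a,b]$, $0<a<b<\pi$. Write $|\cdot|_p$ for the norm of $L_p(a,b)$. The minimax risk over a class $F$ is
$$\Delta_p(T)=\inf_{f_T}\sup_{f\in F}\mathbf E_f|f_T-f|_p. \tag{1.1}$$

For densities analytic and uniformly bounded in a strip about the real axis it is known that
$$\Delta_p(T)\asymp\sqrt{\frac{\ln T}{T}}\quad(p<\infty),\qquad \Delta_\infty(T)\asymp\sqrt{\frac{\ln T\,\ln\ln T}{T}}. \tag{1.2}$$
Ibragimov [1] (see [2] for related problems) considered a local condition instead:

**(A)** *the restriction of $f$ to $[a,b]$ has an analytic continuation $f^*$ to a given bounded region $G\supset[a,b]$, and $|f^*|\le M$ in $G$.*

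For $p<4$ he obtained the rate (1.2) again, but
$$\Delta_4(T)\asymp\sqrt{\frac{\ln T}{T}}(\ln\ln T)^{1/4},\qquad \Delta_p(T)\asymp\frac{(\ln T)^{1-2/p}}{\sqrt T}\quad(4<p\le\infty). \tag{1.3}$$

To show that this loss is unavoidable, [1] takes polynomials on the band and joins them to a constant by broken lines. Such densities have corners, so their correlations decay only like a power. We ask whether the loss remains for sequences with a shorter memory:

**(B)** $\quad|r(k)|\le Ke^{-w(k)},\qquad k\ge1.$

Exponential decay returns us to (1.2). On the other hand, let $w(k)=k^\alpha$ with $\alpha<1/2$. An estimator based on (B) alone keeps about $(\ln T)^{1/\alpha}$ sample correlations and is less accurate than (1.3), so one might expect such a condition to be useless. It turns out to improve the rates as soon as $\alpha>1/3$.

From now on $F$ is the class of spectral densities satisfying (A) and (B), with fixed $M,K>0$. We assume that $w$ is positive and continuous on $(0,\infty)$ and that, for some $\beta\in(0,1)$,
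$$w(t)/t\ \text{ is nonincreasing},\qquad w(t)/t^\beta\ \text{ is nondecreasing}. \tag{1.4}$$
The answer is governed by the number
$$\delta_T=\frac2\pi\int_0^\infty\Big(w(t)-\frac12\ln T\Big)_+\frac{dt}{t^2}. \tag{1.5}$$
If $\sum w(k)/k^2<\infty$ (the *convergent case*), then $\delta_T\to0$. Otherwise (the *divergent case*) $\delta_T=\infty$.

**Theorem 1.1.** *Let $G\supset[a,b]$ be any bounded region, let $w$ satisfy (1.4), and put $d_T=\min\{1,\ \delta_T+(\ln T)^{-2}\}$. Then*
$$\Delta_p(T)\asymp\sqrt{\frac{\ln T}{T}}\times\begin{cases}1,&1\le p<4,\\ \big(\ln(e/d_T)\big)^{1/4},&p=4,\\ d_T^{\,1/p-1/4},&4<p<\infty,\\ d_T^{-1/4}\big(\ln(e\,d_T\ln^2T)\big)^{1/2},&p=\infty.\end{cases} \tag{1.6}$$

**Corollary 1.1.** *Under the same assumptions, for each $4<p\le\infty$ the rate (1.3) holds if and only if $w(t)=O(t^{1/3})$ as $t\to\infty$. For each $4\le p\le\infty$ the rate (1.2) holds if and only if $\sum w(k)/k^2=\infty$.*

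For example, if $w(t)=t^\alpha$ with $1/3<\alpha<1$, then
$$\Delta_p(T)\asymp T^{-1/2}(\ln T)^{\frac12+(\frac1\alpha-1)(\frac14-\frac1p)},\qquad4<p<\infty.$$
The exponent runs through all values between those of (1.3) and (1.2).

To give the constants, let $G$ be simply connected and symmetric about the real axis. Denote by $E_\gamma$ the interior of the ellipse with foci $\pm1$ and sum of semi-axes $e^\gamma$. Choose $\gamma$ so that $[-1,1]$ has the same hyperbolic length in $E_\gamma$ as $[a,b]$ has in $G$. Then there is a conformal map $x:G\to E_\gamma$, real and increasing on the real axis, which takes $[a,b]$ to $[-1,1]$. Put
$$q(\lambda)=\frac{x'(\lambda)}{\gamma\sqrt{1-x(\lambda)^2}},\qquad q_a=\frac1\gamma\sqrt{\frac{x'(a)}2},\qquad q_b=\frac1\gamma\sqrt{\frac{x'(b)}2}.$$
Let $m_p$ be the $L_p$ norm of a standard normal variable. With the Bessel function $J_0$ and independent Wiener processes $W_a,W_b$, define
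$$U_j(z)=\sqrt\pi\int_0^{q_j}\sqrt s\,J_0(s\sqrt z)\,dW_j(s),\qquad j=a,b,$$
$$C_p(z_0)=\mathbf E\Big(\int_{z_0}^\infty\big(|U_a|^p+|U_b|^p\big)dz\Big)^{1/p},\qquad C_\infty(z_0)=\mathbf E\sup_{z\ge z_0}\max_j|U_j(z)|.$$

**Theorem 1.2.** *Let $G$ be bounded, simply connected and symmetric, let $w$ satisfy (1.4), and let $\sum w(k)/k^2<\infty$. Write $\Lambda=\ln T$, $\delta=\delta_T$. Along any sequence $T\to\infty$, the quantity $\sqrt T\,\Delta_p(T)/M$ is asymptotically equivalent to*

*(i) $\ m_p\Lambda^{1/2}\big(\int_a^bq^{p/2}d\lambda\big)^{1/p}$, if $1\le p<4$;*

*(ii) $\ \Lambda^{1/2}\big(3(q_a^2+q_b^2)\ln\frac1{\delta+\Lambda^{-2}}\big)^{1/4}$, if $p=4$;*

*(iii) $\ m_p\Lambda^{1/2}\delta^{1/p-1/4}\big(\frac4{p-4}(q_a^{p/2}+q_b^{p/2})\big)^{1/p}$, if $4<p<\infty$ and $\delta\Lambda^2\to\infty$;*

*(iv) $\ \Lambda^{1/2}\delta^{-1/4}\big(\max(q_a,q_b)\ln(\delta\Lambda^2)\big)^{1/2}$, if $p=\infty$ and $\delta\Lambda^2\to\infty$;*

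*(v) $\ C_p(z_0)\Lambda^{1-2/p}$, if $4<p\le\infty$ and $\delta\Lambda^2\to z_0<\infty$.*

At the threshold $w(t)=ct^{1/3}$ we are in case (v), with $z_0=4c^3/\pi$.

The five formulas express a single fact, stated as (4.4) below. The risk is asymptotically the stochastic error, measured on $[a,b]$, of a projection estimator built on the wider band $[a-\delta_T,b+\delta_T]$. On the added intervals $f$ need not equal $f^*$. We show, however, that on almost their whole length $f-f^*$ can be estimated with an error much smaller than $T^{-1/2}$, and we subtract it. For the lower bound we replace the broken lines of [1] by the step response of a causal filter with nearly the least possible delay. Indeed, (1.5) is Bode's formula [3] for the delay of a minimum-phase filter, with time and frequency exchanged.

Exact constants for classes analytic in a strip were found in [4], [5], [6], and for spectral densities in [7]. Classes defined by a condition like (B) alone were studied in [8]. There is no endpoint effect in these problems, and we know of no work that combines (A) and (B). The white noise approximation of [9] requires densities bounded away from zero, so we work with the sequence directly.

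The Legendre projection and the explanation of the exponent 4 come from [1], [2]. The growth of a smooth function away from a zero of infinite order was studied by Bang [10] and, with sharp asymptotics, by Matsaev and Sodin [11]. Our Lemma 2.2 uses Carleman's Poisson integral argument, as does [11]. Here it is applied to a weight modified at the noise level, and this is what produces (1.5).

Sections 2 and 3 bound the risk from above and below by the mean norm of a Gaussian polynomial. Section 4 evaluates that norm.

## 2. Proof of the theorems. Upper bounds.

**2.1.** Until 4.2 the region $G$ is simply connected and symmetric. The letters $C,c$ stand for positive constants, which may depend on the class, on $p$ and on fixed auxiliary parameters. All estimates are uniform in $f\in F$. We write $\hat g(t)=\int g(\lambda)e^{-it\lambda}d\lambda$, and $\|g\|_\infty$ for the supremum over the real line.

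Extend $w$ evenly, with $w(0)=0$. Let $\tau$ be its inverse on $[0,\infty)$, and put $w_L=(w-L)_+$. By Fubini's theorem
$$D(L):=\frac2\pi\int_0^\infty\frac{w_L(t)}{t^2}dt=\frac2\pi\int_L^\infty\frac{du}{\tau(u)}, \tag{2.1}$$
and $\delta_T=D(\frac12\ln T)$. Condition (1.4) gives $u/L\le\tau(u)/\tau(L)\le(u/L)^{1/\beta}$ for $u\ge L$. Hence
$$\tau(L)D(L)\ge\beta L/2,\qquad D(\nu L)\le\nu^{-1/\beta}D(L)\quad(0<\nu<1). \tag{2.2}$$
Also $w$ is subadditive, so for $s>0$
$$\int e^{-sw(u)-(s+1)w(t-u)}du\le Ce^{-sw(t)}, \tag{2.3}$$
and the same holds for the sum over integer $u$. By (A) and (B), the densities in $F$ are uniformly bounded and uniformly Lipschitz.

Put $B_\delta=[a-\delta,b+\delta]$ for $0\le\delta\le\delta_0$, where $B_{\delta_0}\subset G\cap(0,\pi)$. Let $y=y_\delta$ be the increasing affine function of $x(\lambda)$ which maps $B_\delta$ onto $[-1,1]$. If $P_k$ are the orthonormal Legendre polynomials, the functions $e_k=\sqrt{y'}\,P_k(y)$ are orthonormal in $L_2(B_\delta)$. For $v\in\mathbb R^{N+1}$ put $Q_v=\sum_0^Nv_ke_k$. Since $|P_k|\le(k+\frac12)^{1/2}$ on $[-1,1]$,
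$$\sup_{B_\delta}|Q_v|\le CN\|v\|. \tag{2.4}$$
For a standard Gaussian vector $\xi$ let
$$\Psi_p(N,\delta)=\mathbf E|Q_\xi|_p.$$
The norm here is still taken over $[a,b]$. By Jensen's inequality, the mean norm of a centred Gaussian vector increases with its covariance. In particular $\Psi_p\ge c$.

**Theorem 2.1.** *Let $0<\eta<1$ and $N=[(1+\eta)\ln T/(2\gamma)]$. In the convergent case let $\delta=(1-\eta)\delta_T$. In the divergent case let $\delta>0$ be fixed and sufficiently small. Then*
$$\Delta_p(T)\le(1+o(1))\,M\sqrt{2\pi/T}\;\Psi_p(N,\delta).$$

**2.2.** We first study $f-f^*$ near the band. The following kind of cut-off is standard in the theory of Beurling classes.

**Lemma 2.1.** *In the convergent case let $I\subset[a,b]$ be a closed interval or a point, $s\ge1$ and $0<\rho\le\delta_0$. There is a smooth function $\psi$, $0\le\psi\le1$, equal to 1 near $I$ and to 0 outside the $\rho$-neighbourhood of $I$, such that for all $g$ analytic in $G$*
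$$|\widehat{\psi g}(t)|\le Ce^{-sw(t)}\sup_G|g|.$$

*Proof.* By Ingham's theorem [12], for every $\varepsilon>0$ there is a nonzero continuous $\chi_1$ supported in $[-\varepsilon,\varepsilon]$ with $\hat\chi_1=O(e^{-3sw})$. By (2.3), the probability density $\chi=|\chi_1|^2/\int|\chi_1|^2$ has $\hat\chi=O(e^{-2sw})$.

Let $|g|\le1$ in $G$. For $\mu\in B_{\delta_0}$ and small $\lambda$ we can write $g(\mu+\lambda)=\sum c_n\sin^n\lambda$ with $|c_n|\le C_0^n$, where $C_0$ does not depend on $\varepsilon,\mu,g$.

The transform of $\chi(\lambda)\sin^n\lambda$ is at most $\varepsilon^n$ in modulus. It is also at most
$$\max_{|j|\le n}|\hat\chi(t-j)|\le Ce^{2snw(1)-2sw(t)}.$$
The geometric mean of the two bounds is $C(\sqrt\varepsilon\,e^{sw(1)})^ne^{-sw(t)}$. For small $\varepsilon$ we can sum over $n$, so the transform of $g(\lambda)\chi(\lambda-\mu)$ is $O(e^{-sw})$. It remains to take $\psi(\lambda)=\int\chi(\lambda-\mu)d\mu$, with $\mu$ running over the $2\varepsilon$-neighbourhood of $I$ and $3\varepsilon<\rho$. ∎

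**Lemma 2.2.** *In the convergent case let $0<\eta<1$ and $\kappa=\beta\eta^{3/2}/40$. The following holds for all large $L$. If $h$ is the difference of two members of $F$ and $\|h\|_\infty\le e^{-(1-\kappa)L}$, then*
$$|h-h^*|\le e^{-(1+\kappa)L}\quad\text{on }B_{(1-\eta)D(L)}.$$

*Proof.* It suffices to treat the endpoint $b$. We have $|h^*|\le2M$ in $G$ and $|h^*|\le e^{-(1-\kappa)L}$ on $[a,b]$. By the two-constants theorem there is $\rho<\min(\delta_0,b-a)$, independent of $L$, such that $|h^*|\le Ce^{-(1-2\kappa)L}$ on $B_\rho$. Take $\psi$ from Lemma 2.1 with $I=\{b\}$, $s=2$ and this $\rho$, and put
$$g(\lambda)=\big(\psi\,(h-h^*)\big)(b+\lambda).$$
This function is smooth and supported in $[0,\rho]$.

Clearly $|\hat g|\le Ce^{-(1-2\kappa)L}$. We also have $|\hat g|\le Ce^{-w}$. For $\psi h^*$ this follows from Lemma 2.1, and for $\psi h$ from the Fourier series of $h$ and (2.3).

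The function $V(z)=(1+z)^2\int_0^\infty e^{-z\lambda}g(\lambda)d\lambda$ is analytic and bounded in $\Re z\ge0$. Since $1+t^2\le Ce^{\kappa w(t)}$ and $\max(L,w)=L+w_L$,
$$|V(it)|\le C\exp\{-(1-3\kappa)(L+w_L(t))\}.$$
Therefore, for $\sigma>0$,
$$\ln|V(\sigma+it)|\le C-(1-3\kappa)\Big(L+\frac\sigma\pi\int\frac{w_L(u)\,du}{\sigma^2+(t-u)^2}\Big).$$
The Poisson integral is smallest at $t=0$, because $w_L$ is even and nondecreasing in $|u|$. Take $\sigma=\frac12\sqrt\eta\,\tau(L)$. As $w_L$ vanishes for $|u|\le\tau(L)$, the Poisson integral is then at least $\sigma D(L)/(1+\eta/4)$. Note that $(1-3\kappa)/(1+\eta/4)\ge1-\eta/2$.

Now invert the Laplace transform along $\Re z=\sigma$. For $0\le\lambda\le(1-\eta)D(L)$ we get, using (2.2),
$$\ln|g(\lambda)|\le C-(1-3\kappa)L-\frac\eta2\sigma D(L)\le C-\Big(1-3\kappa+\frac{\beta\eta^{3/2}}8\Big)L=C-(1+2\kappa)L.$$
For large $L$ we have $\psi(b+\lambda)=1$ at these points, since $D(L)\to0$. ∎

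**Lemma 2.3.** *In the divergent case $f=f^*$ on $B_{\delta_0}$ for every $f\in F$.*

*Proof.* If $t=u\tau(n)$ with $u\ge1$, then $w(t)\ge nu^\beta$. Hence $\sup_{t>0}t^ne^{-w(t)/2}\le(C\tau(n))^n$, and (B) gives $|f^{(n)}|\le(C\tau(n))^n$ for $n\ge1$. By Cauchy's inequalities and $\tau(n)\ge cn$, the same bound holds for $f^*$ on $B_{\delta_0}$. The sequence $\tau(n)$ increases, and $\sum1/\tau(n)=\infty$ by (2.1). By the Denjoy–Carleman theorem [13, Theorem 1.3.8], a function with these bounds which vanishes on a subinterval vanishes identically. Apply this to $f-f^*$. ∎

**2.3.** We turn to the stochastic error. The next lemma is a simple case of the normal approximation method in [14, Ch. 6]. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm.

**Lemma 2.4.** *Let $\zeta$ be a standard Gaussian vector, and let $A_1,\dots,A_n$ be symmetric matrices with $\|A_jA_k\|_2\le\varepsilon$ for all $j,k$. Put $S_j=(A_j\zeta,\zeta)-\operatorname{tr}A_j$, and let $Z$ be centred Gaussian with the covariance of $S$. For every 1-Lipschitz function $\Phi$,*
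$$|\mathbf E\Phi(S)-\mathbf E\Phi(Z)|\le Cn^2\sqrt\varepsilon.$$

*Proof.* Convolve $\Phi$ with the normal density of covariance $\varepsilon I$. This changes it by at most $\sqrt{n\varepsilon}$ and makes its second derivatives at most $\varepsilon^{-1/2}$. Take $Z$ independent of $\zeta$. Gaussian integration by parts gives $\mathbf ES_jg(\zeta)=\mathbf E(A_j\zeta,\nabla g(\zeta))$. So for the smoothed function
$$\frac d{dt}\mathbf E\Phi(\sqrt t\,S+\sqrt{1-t}\,Z)=\sum_{j,k}\mathbf E\,\partial_j\partial_k\Phi\cdot\big((A_j\zeta,A_k\zeta)-\operatorname{tr}A_jA_k\big).$$
The last factor has mean zero and variance at most $2\varepsilon^2$. Integrate over $t\in[0,1]$. ∎

Let $I_T(\lambda)=(2\pi T)^{-1}|\sum_1^TX_je^{-ij\lambda}|^2$. Let $\Pi$ be the orthogonal projection of $L_2(B_\delta)$ onto the span of $e_0,\dots,e_N$.

**Lemma 2.5.** *With $N,\delta$ as in Theorem 2.1,*
$$\mathbf E_f|\Pi(I_T-\mathbf E_fI_T)|_p\le(1+o(1))M\sqrt{2\pi/T}\,\Psi_p(N,\delta).$$

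*Proof.* For a bounded real $g$ on $[0,\pi]$, let $\Gamma(g)$ be the $T\times T$ matrix with entries $\pi^{-1}\int_0^\pi g(\lambda)\cos(j-k)\lambda\,d\lambda$. Then
$$\|\Gamma(g)\|\le\sup|g|,\qquad\|\Gamma(g)\|_2^2\le\frac T\pi\int_0^\pi g^2. \tag{2.5}$$
The covariance matrix of the sample $X$ is $\Sigma=2\pi\Gamma(f)$, and $\int_0^\pi gI_T=(\Gamma(g)X,X)/(2T)$.

Let $\mathcal P$ be the projection of $L_2(-\pi,\pi)$ onto the span of $e^{ij\lambda}$, $1\le j\le T$. Regarding even functions as multiplication operators, we have $\Gamma(fg)-\Gamma(f)\Gamma(g)=\mathcal Pf(1-\mathcal P)g\mathcal P$. Moreover $\|\mathcal Pf(1-\mathcal P)\|_2^2\le\sum|k|r(k)^2\le C$. Hence
$$T\operatorname{Var}\int_0^\pi gI_T\le\frac{2\pi^2}T\|\Gamma(f)\Gamma(g)\|_2^2\le\Big(\Big(2\pi\int_0^\pi f^2g^2\Big)^{1/2}+\frac{C\sup|g|}{\sqrt T}\Big)^2. \tag{2.6}$$

On $B_\delta$ we have $f\le M+o(1)$, either because $\delta\to0$ or by Lemma 2.3. Apply (2.6) to $g=Q_v1_{B_\delta}$. It shows that the vector with coordinates $S_k=\sqrt T\int_{B_\delta}e_k(I_T-\mathbf EI_T)$ has covariance at most $(2\pi M^2+o(1))I$.

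This vector has the form required in Lemma 2.4, with $A_k=\frac12T^{-1/2}\Sigma^{1/2}\Gamma(e_k1_{B_\delta})\Sigma^{1/2}$. By (2.5) we may take $\varepsilon=C\sqrt{N/T}$. The function $v\mapsto|Q_v|_p$ is $CN$-Lipschitz. Therefore
$$\mathbf E|Q_S|_p\le(\sqrt{2\pi}M+o(1))\Psi_p(N,\delta)+CN^4T^{-1/4},$$
which proves the lemma. ∎

**2.4. Proof of Theorem 2.1.** We first construct a rough estimator with values in $F$. Since $\sum|k||r(k)|\le C$,
$$\|\mathbf EI_T-f\|_\infty\le C/T. \tag{2.7}$$
Let $f^0$ be the partial sum of order $n=[(\ln T)^{2/\beta}]$ of the Fourier series of $I_T$. Its bias is $O(1/T)$ by (B). Its coefficients have variance $O(1/T)$ by (2.6). All moments of a centred Gaussian quadratic form are controlled by its variance [1, Lemma 2.5], so for every $s\ge1$
$$\mathbf E\|f^0-f\|_\infty^s\le C_s(n/\sqrt T)^s.$$

Fix a sequence dense in $F$ in the uniform norm. Let $\tilde f$ be its first member whose distance from $f^0$ is within $1/T$ of the infimum. Then $\|\tilde f-f\|_\infty\le2\|f^0-f\|_\infty+1/T$. Hence, for every $\kappa>0$,
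$$\mathbf P_f\{\|\tilde f-f\|_\infty>T^{-(1-\kappa)/2}\}\le C/T. \tag{2.8}$$

The final estimator is
$$f_T=\Pi\big(I_T-\tilde f+\tilde f^*\big).$$
With $h=f-\tilde f$ we have on $B_\delta$
$$f_T-f^*=\Pi(I_T-\mathbf EI_T)+\Pi(\mathbf EI_T-f)+\Pi(h-h^*)+(\Pi f^*-f^*).$$
The first term is covered by Lemma 2.5. We show that the other three have mean uniform norm $o(T^{-1/2})$.

By (2.4), the norm of $\Pi$ in $L_\infty(B_\delta)$ is at most $CN$. So the second term is $O(N/T)$ by (2.7).

In the divergent case the third term vanishes. In the convergent case, Lemma 2.2 with $L=\frac12\ln T$ and (2.8) bound its mean norm by $CN(T^{-(1+\kappa)/2}+T^{-1})$.

For the last term choose $0<\gamma_2<\gamma_1<\gamma$ with $(1+\eta)(\gamma_1-\gamma_2)>\gamma$. As a function of $x$, the quotient $f^*/\sqrt{y'}$ is analytic and uniformly bounded in $E_{\gamma_1}$. Its $N$-th Chebyshev sum approximates it in $E_{\gamma_2}$ to within $Ce^{-(\gamma_1-\gamma_2)N}\le CT^{-1/2-c}$. For small $\delta$ we have $x(B_\delta)\subset E_{\gamma_2}$. Thus the last term is $O(NT^{-1/2-c})$.

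Since $f=f^*$ on $[a,b]$, the theorem follows. ∎

## 3. Lower bounds.

**3.1.** The counterpart of Theorem 2.1 is the following.

**Theorem 3.1.** *In the convergent case let $0<\eta<1$, $N=[(1-\eta)\ln T/(2\gamma)]$ and $\delta=(1+\eta)^2\delta_T$. Then*
$$\Delta_p(T)\ge(1-o(1))\,M\sqrt{2\pi/T}\;\Psi_p(N,\delta).$$

In [1] a Bayesian argument is outlined for $p=4$. We use one for all $p$, in a form that preserves the constant. Functions given on $[0,\pi]$ are extended evenly and periodically when they serve as spectral densities.

**Lemma 3.1.** *Let $N\asymp\ln T$. Let $h_0,\dots,h_N$ be real functions on $[0,\pi]$, depending on $T$, such that $h_v=\sum v_kh_k$ satisfies*
$$\int_0^\pi h_v^2\le(1+o(1))\|v\|^2,\qquad\sup|h_v|\le CN\|v\| \tag{3.1}$$
*uniformly in $v$. Suppose that, for a fixed $M_1>0$, the function $f_v=M_1(1+\sqrt{2\pi/T}\,h_v)$ belongs to $F$ whenever $\|v\|\le N$. Then*
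$$\Delta_p(T)\ge M_1\sqrt{2\pi/T}\,\big((1-o(1))\mathbf E|h_\xi|_p-o(1)\big).$$

*Proof.* Under $f_v$ the vector $Y=X/\sqrt{2\pi M_1}$ has covariance $I+A_v$, where $A_v=\sum v_kA_k=\sqrt{2\pi/T}\,\Gamma(h_v)$. Put
$$\mathcal I_{jk}=\tfrac12\operatorname{tr}A_jA_k,\qquad S_k=\tfrac12\big((A_kY,Y)-\operatorname{tr}A_k\big).$$
By (2.5) and (3.1), $\mathcal I\le(1+o(1))I$ and $\|A_v\|\le CN\|v\|/\sqrt T$. Fix $s>0$, and give $v$ the normal prior of covariance $s^2I$ conditioned on $\|v\|\le N$.

The logarithm of the likelihood ratio with respect to $v=0$ equals
$$(S,v)-\tfrac12(\mathcal Iv,v)-\tfrac12\big(\|A_vY\|^2-\operatorname{tr}A_v^2\big)+O\big(\|A_v\|(\operatorname{tr}A_v^2+\|A_vY\|^2)\big).$$
Under any true value $v'$ in the ball, $(A_jY,A_kY)-\operatorname{tr}A_jA_k$ has mean $\operatorname{tr}A_jA_kA_{v'}=O(N^2/\sqrt T)$ and standard deviation $O(N/\sqrt T)$. Summing over $j,k$, we see that the last two terms tend to zero in probability, uniformly in $\|v\|\le N$. Further, $\mathbf E_{v'}S=\mathcal Iv'$ and $\operatorname{Var}_{v'}S_k\le C$. So $\mathbf E\|S\|^2\le CN$ under the joint law of $v'$ and $Y$.

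Let $\Sigma_1=(\mathcal I+s^{-2}I)^{-1}$ and $\bar v=\Sigma_1S$. With probability tending to one, two things hold. First, $\|\bar v\|\le N/2$. Second, on the ball $\|v\|\le N$ the posterior density is at least $1-o(1)$ times the density of $\bar v+\zeta$, where $\zeta$ is centred Gaussian with covariance $\Sigma_1$.

On this event the posterior mean of $|h_v-g|_p$, for any function $g$, is at least $1-o(1)$ times
$$\mathbf E\big[|h_\zeta+h_{\bar v}-g|_p;\ \|\zeta\|\le N/2\big]\ge\mathbf E\big[|h_\zeta|_p;\ \|\zeta\|\le N/2\big]=\mathbf E|h_\zeta|_p-o(1).$$
The inequality follows from the symmetry of $\zeta$ and the triangle inequality. The equality follows from (3.1) and $\Sigma_1\le s^2I$. Finally, $\mathbf E|h_\zeta|_p\ge(1+s^{-2}+o(1))^{-1/2}\mathbf E|h_\xi|_p$, and $s$ is arbitrary. ∎

**3.2.** We must now switch off a perturbation within a distance of about $D(L)$ from the band, without violating (B) and almost without overshoot.

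**Lemma 3.2.** *In the convergent case, for each $0<\eta<1$ there is $\kappa>0$ with the following property. For all large $L$ there is a smooth real function $H$, vanishing on $(-\infty,0]$, such that*

*(a) $H'$ is integrable and $|\widehat{H'}|\le e^{-w_L}$;*

*(b) $|1-H(\lambda)|\le\exp\{-\kappa L\lambda/D(L)\}$ for $\lambda\ge(1+\eta)D(L)$;*

*(c) $-CL^{-1/2}\le H\le1+CL^{-1/2}$.*

*Proof.* We approximate the indicator of $\{|t|\ge1\}$ from above by
$$R(t)=\frac{((1+\varepsilon)t)^{2n}}{1+((1+\varepsilon)t)^{2n}}+\frac{2\varepsilon t^2}{1+t^2}.$$
This function increases with $|t|$, and $R(t)\ge\varepsilon\min(t^2,1)$. Fix $\varepsilon$ small and then $n\ge2$ large, so that $R(1)\ge1$ and
$$m:=\frac1\pi\int_{-\infty}^\infty\frac{R(t)}{t^2}dt=\frac{1+\varepsilon}{n\sin(\pi/2n)}+2\varepsilon<\frac2\pi\Big(1+\frac\eta4\Big).$$

The function
$$A(z)=\frac z\pi\int_{-\infty}^\infty\frac{R(t)\,dt}{z^2+t^2},\qquad\Re z>0,$$
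has the Poisson integral of $R$ as its real part. By residues, it is a rational function with real coefficients, finite at infinity, with all poles in $\Re z<0$. Since $\Re A(it)=R(t)$, its expansion at zero is $A(z)=mz-2\varepsilon z^2+O(z^3)$.

For small $\sigma\ge0$ and all real $t$, Taylor's formula gives
$$\Re A(-\sigma+it)\ge R(t)-\sigma\big(m+C\min(|t|,1)\big)-C\sigma^2.$$
Here $C\sigma\min(|t|,1)\le R(t)/2+C'\sigma^2$. So there is $\sigma_0>0$ such that $A$ has no poles in $\Re z\ge-\sigma_0$ and
$$\Re A(-\sigma+it)\ge\frac{R(t)}2-\frac2\pi\Big(1+\frac\eta2\Big)\sigma,\qquad0\le\sigma\le\sigma_0. \tag{3.2}$$

Write $\tau_0=\tau(L)$, $D=D(L)$, and define
$$\Phi(z)=\exp\Big\{-\int_L^\infty A\big(z/\tau(u)\big)du\Big\},\qquad\Re z\ge-\sigma_0\tau_0.$$
The integral converges by (2.1). Since $R(t)\ge1$ for $|t|\ge1$, we have $\int_L^\infty R(t/\tau(u))du\ge w_L(t)$. Thus $|\Phi(it)|\le e^{-w_L(t)}$. Also $|\Phi|\le1$ in $\Re z\ge0$. By the Paley–Wiener theorem, $\Phi(it)=\hat\varphi(t)$ for a smooth real $\varphi$ vanishing on $(-\infty,0]$. Put $H(\lambda)=\int_0^\lambda\varphi$.

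By (3.2),
$$|\Phi(-\sigma+it)|\le\exp\{(1+\eta/2)\sigma D-w_L(t)/2\},\qquad0\le\sigma\le\sigma_0\tau_0.$$
By (1.4), $\int e^{-w_L/2}dt\le C\tau_0$. Moving the line of integration in the inversion formula, we get
$$|\varphi(\lambda)|\le C\tau_0\exp\{-\sigma_0\tau_0(\lambda-(1+\eta/2)D)\}.$$
Hence $\varphi$ is integrable, $\int\varphi=\Phi(0)=1$, and (a) holds. For $\lambda\ge(1+\eta)D$ we obtain $|1-H(\lambda)|\le Ce^{-\sigma_0\tau_0\eta\lambda/4}$. Together with (2.2) this gives (b).

To prove (c), put $\mu=\pi mD/2$ and $V=\int_L^\infty\tau(u)^{-2}du$. By (1.4), $V\tau_0^2\ge cL$. For $|t|\le\tau_0$ we have $|\Phi(it)|\le e^{-\varepsilon Vt^2}$, and the expansion of $A$ gives
$$\big|\Phi(it)-e^{-i\mu t-2\varepsilon Vt^2}\big|\le CV\tau_0^{-1}|t|^3e^{-\varepsilon Vt^2}.$$
For $|t|\ge\tau_0$ we have $|\Phi(it)|\le|\Phi(i\tau_0)\Phi(it)|^{1/2}\le e^{-cL-w_L(t)/2}$. Consequently
$$\int\big|\Phi(it)-e^{-i\mu t-2\varepsilon Vt^2}\big|\frac{dt}{|t|}\le\frac C{\tau_0\sqrt V}+Ce^{-cL}\le CL^{-1/2}.$$
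By Fourier inversion, $H$ is uniformly within $CL^{-1/2}$ of a normal distribution function. ∎

**3.3. Proof of Theorem 3.1.** Let $L=\frac12\ln T$. By (2.2) we can fix $\nu<1$ with $D(\nu L)\le(1+\eta)D(L)$. Take $H$ and $\kappa$ from Lemma 3.2 at the level $\nu L$, and put
$$\chi(\lambda)=1-H(\lambda-b)-H(a-\lambda).$$
Then $\chi=1$ on $[a,b]$, $|\chi|\le1+o(1)$ everywhere, and $|\chi|\le e^{-\kappa\nu L}$ outside $B_\delta$. Also $\int|\chi|\le C$. Using this for $|t|\le1$ and property (a) for $|t|>1$, we find
$$|\hat\chi(t)|\le Ce^{\nu L-w(t)}. \tag{3.3}$$

Fix $M_1<M$ and $\varepsilon>0$ with $\varepsilon<\kappa\nu$ and $\nu+2\varepsilon<1$. The function $\sqrt{x'}$ may be unbounded in $G$, so we replace it by a real polynomial $g$ with $1-\varepsilon\le g/\sqrt{x'}\le1$ on $B_{\delta_0}$. Put $g_k=g\,P_k(y)$ for $k\le N$.

We have $\gamma N\le(1-\eta)L$, and $y\to x$ uniformly in $G$. Bernstein's inequality states that $|P_k|\le(k+\frac12)^{1/2}e^{k\gamma'}$ in $E_{\gamma'}$. It follows that, for a sufficiently small fixed $\rho$ and large $T$,
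$$\sup_G|g_k|\le Ce^{(1-\eta/2)L},\qquad\sup_{B_\rho}|g_k|\le Ce^{\varepsilon L}. \tag{3.4}$$
Take $\psi$ from Lemma 2.1 with $I=[a,b]$, this $\rho$ and $s=2/\varepsilon$. Define $h_k=\chi\psi g_k$. These functions are supported in $(0,\pi)$.

On $B_\delta$ we have $|h_v|\le(1+o(1))|Q_v|$. Outside $B_\delta$ we have $|h_v|\le CNe^{(\varepsilon-\kappa\nu)L}\|v\|$. This proves (3.1), and shows that $f_v>0$ for $\|v\|\le N$ and large $T$.

The restriction of $f_v$ to $[a,b]$ continues to $G$ as $M_1(1+\sqrt{2\pi/T}\sum v_kg_k)$. By (3.4) its modulus is at most $M_1(1+CN^2e^{-\eta L/2})\le M$. So (A) holds.

To check (B), note that $|\widehat{\psi g_k}|$ is bounded both by $Ce^{\varepsilon L}$ and by $Ce^{L-2w/\varepsilon}$. The geometric mean with weights $1-\varepsilon$ and $\varepsilon$ gives the bound $Ce^{2\varepsilon L-2w}$. By (3.3) and (2.3), $|\hat h_k|\le Ce^{(\nu+2\varepsilon)L-w}$. Hence, for large $T$, the correlations of $f_v$ satisfy
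$$|r(j)|\le CN^2e^{(\nu+2\varepsilon-1)L}e^{-w(j)}\le Ke^{-w(j)},\qquad j\ge1.$$

Thus Lemma 3.1 applies. On $[a,b]$ we have $|h_v|\ge(1-\varepsilon)|Q_v|$, because $y'\le x'$. Since $\varepsilon$ and $M-M_1$ can be arbitrarily small, the theorem is proved. ∎

**3.4.** In the divergent case we apply Lemma 3.1 with $M_1=M/2$, $N=[c\ln T]$, $h_0=\pi^{-1/2}$ and $h_k=(2/\pi)^{1/2}\cos k\lambda$. Since $G$ is bounded and $w(k)\le kw(1)$, conditions (A) and (B) hold if $c$ is small.

The variance of $h_\xi(\lambda)$ is $N/\pi+O(1)$ on $[a,b]$. The values of $h_\xi$ at the points $\pi(j+\frac12)/(N+1)$, $0\le j\le N$, are independent, and at least $cN$ of these points lie in $[a,b]$. Hence
$$\Delta_p(T)\ge c\sqrt{\frac{\ln T}T},\qquad\Delta_\infty(T)\ge c\sqrt{\frac{\ln T\,\ln\ln T}T}. \tag{3.5}$$

## 4. Norms of the Gaussian polynomials. End of the proof.

**4.1.** We shall use Gaussian concentration, the Sudakov–Fernique inequality and the equivalence of moments of Gaussian norms; see [15, Ch. 3].

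**Lemma 4.1.** *Let $N\to\infty$ and $\Lambda=2\gamma N$. If $\delta\to0$, then $\sqrt{2\pi}\,\Psi_p(N,\delta)$ is equivalent to the expressions (i)–(v) of Theorem 1.2 in the respective cases. For $p>4$ the function $C_p$ is finite, positive and continuous on $[0,\infty)$. If $\delta>0$ is fixed, then $\Psi_p\le C\sqrt N$ for $p<\infty$, and $\Psi_\infty\le C\sqrt{N\ln N}$.*

*Proof.* Write $y(\lambda)=\cos\theta$ and $Z=Q_\xi=\sqrt{y'}\,\zeta(\theta)$, where $\zeta(\theta)=\sum_0^N\xi_kP_k(\cos\theta)$. The band corresponds to $\theta_b\le\theta\le\pi-\theta_a$. As $\delta\to0$ we have $\theta_j\sim\sqrt{2x'(j)\delta}$ for $j=a,b$.

By [16, Theorems 8.21.13 and 7.32.2] and the bound $|P_k|\le(k+\frac12)^{1/2}$, uniformly in $k$ and $\theta$,
$$\sqrt{\sin\theta}\,P_k(\cos\theta)=\sqrt{\frac2\pi}\cos\Big(\big(k+\tfrac12\big)\theta-\frac\pi4\Big)+O\Big(\frac1{1+k\sin\theta}\Big),$$
$$\Big|\frac d{d\theta}P_k(\cos\theta)\Big|\le\frac{Ck}{\sqrt{\sin\theta}}.$$
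The squares of the remainders have sum $O(1/\sin\theta)$. Put $Y(\theta)=(\pi\sin\theta/N)^{1/2}\zeta(\theta)$ and $\epsilon(\theta)=(N\sin\theta)^{-1/2}$. Summing the trigonometric terms, we obtain $\mathbf EY^2\le C$ and
$$\mathbf EY(\theta)^2=1+O(\epsilon(\theta)),\qquad|\mathbf EY(\theta)Y(\theta')|\le C\Big(\frac1{N|\theta-\theta'|}+\epsilon(\theta)+\epsilon(\theta')\Big). \tag{4.1}$$

*Cases (i)–(iii).* Let $\sigma^2(\lambda)=\mathbf EZ(\lambda)^2$, and let $d(\lambda)$ be the distance from $\lambda$ to the ends of $B_\delta$. Then $\sin\theta\asymp\sqrt{d(\lambda)}$. With $q_\delta=y'/(\gamma\sqrt{1-y^2})$, formulas (4.1) and (2.4) give
$$2\pi\sigma^2=\Lambda q_\delta\big(1+O(\epsilon(\theta))\big),\qquad\sigma^2\le CN\big(d(\lambda)+N^{-2}\big)^{-1/2}. \tag{4.2}$$
As $\delta\to0$, we have $q_\delta\to q$ inside the band. If also $\lambda\to j$, where $j=a$ or $b$, then $q_\delta(\lambda)\sim q_jd(\lambda)^{-1/2}$.

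Now $\mathbf E|Z|_p^p=m_p^p\int_a^b\sigma^p$. By (4.2), the quantity $(2\pi/\Lambda)^{p/2}\int_a^b\sigma^p$ is equivalent in the three cases to
$$\int_a^bq^{p/2},\qquad(q_a^2+q_b^2)\ln\frac1{\delta+\Lambda^{-2}},\qquad(q_a^{p/2}+q_b^{p/2})\int_\delta^\infty t^{-p/4}dt.$$
These give the required expressions for $(\mathbf E|Z|_p^p)^{1/p}$.

To pass to $\mathbf E|Z|_p$, let $\mu_N$ be the probability measure on the band proportional to $\sigma^pd\lambda$. In the variable $\theta$ we have
$$\sigma^pd\lambda\le CN^{p/2}(\sin\theta+1/N)^{1-p/2}d\theta.$$
In each of the three cases it follows that the largest $\mu_N$-measure of a $\theta$-interval of length $1/N$ tends to zero. By (4.1), the correlation of $Z(\lambda)$ and $Z(\lambda')$ then tends to zero in $\mu_N\times\mu_N$-measure. Hence $\operatorname{Var}|Z|_p^p=o((\mathbf E|Z|_p^p)^2)$, and so $\mathbf E|Z|_p\sim(\mathbf E|Z|_p^p)^{1/p}$.

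*A bound for the supremum.* Let $0<t_0\le\pi/4$ and $n=Nt_0$. Put $t_j=t_0+j/N$ and $s_j^2=N/(\pi\sin t_j)$, as long as $t_j\le\pi/2$. On the cell $[t_j,t_{j+1}]\cap(0,\pi/2]$ we have
$$\mathbf E\sup|\zeta|\le\mathbf E|\zeta(t_j)|+\int\mathbf E|\zeta'|\,d\theta\le Cs_j,$$
and the variance of $\zeta$ is at most $s_j^2(1+Cn^{-1/2})$. Also $s_0^2/s_j^2\ge1+cj/n$. Gaussian concentration on each cell gives, for $u\ge\sqrt{\ln n}$,
$$\mathbf P\Big\{\sup_{[t_0,\pi/2]}|\zeta|>us_0\Big\}\le\sum_je^{-(1-o(1))(1+cj/n)u^2/2}\le Cne^{-(1-o(1))u^2/2}.$$
Here $o(1)\to0$ as $n\to\infty$, uniformly in the other parameters. Therefore
$$\mathbf E\sup_{[t_0,\pi/2]}|\zeta|\le(1+o(1))\Big(\frac{2N\ln(Nt_0)}{\pi\sin t_0}\Big)^{1/2}. \tag{4.3}$$
The process $\zeta(\pi-\theta)$ has the same law as $\zeta(\theta)$. The assertions for fixed $\delta$ follow from (4.2) and (4.3).

*Case (iv).* Fix a large $l$. On $[\theta_b,l\theta_b]$ we have $y'\to x'(b)$. So (4.3) bounds $\sqrt{2\pi}\,\mathbf E\sup|Z|$ over this interval by
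$$(1+o(1))\big(\Lambda q_b\delta^{-1/2}\ln(\delta\Lambda^2)\big)^{1/2}.$$
Over $[l\theta_b,\pi/2]$ it gives at most $Cl^{-1/2}$ times this quantity. The same holds at the other end, with $q_a$. Each of the four suprema has standard deviation $O(N^{1/2}\delta^{-1/4})$, which is negligible. Thus the mean of their maximum obeys the upper bound in (iv).

For the lower bound take points at spacing $l/N$ in $[\theta_b,(1+1/l)\theta_b]$. By (4.1), the values of $Y$ at these points have variances $1+o(1)$ and covariances at most $C/l+o(1)$. By the Sudakov–Fernique inequality their maximum has mean at least $(1-C/l-o(1))\sqrt{2\ln(N\theta_b)}$. Argue in the same way at $a$, and let $l\to\infty$.

*Case (v).* At $\lambda=b+\delta-z\Lambda^{-2}$ we have $N\theta\to q_b\sqrt z$. The Mehler–Heine formula [16, Theorem 8.1.1] gives
$$P_k(\cos(t/N))=(k+\tfrac12)^{1/2}\big(J_0(kt/N)+o(1)\big),$$
uniformly for $k\le N$ and bounded $t$. Passing to the limit in Riemann sums, we see that the covariance of $\sqrt{2\pi}\,\Lambda^{-1}Z(b+\delta-z\Lambda^{-2})$ tends to
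$$\pi\int_0^{q_b}sJ_0(s\sqrt z)J_0(s\sqrt{z'})\,ds.$$
This is the covariance of $U_b$. The same holds at $a$. The cross-covariances tend to zero, because $P_k(-y)=(-1)^kP_k(y)$ makes the Riemann sums alternate.

The bound for the derivatives of $P_k(\cos\theta)$ shows that the increments of $N^{-1}\zeta(t/N)$ have variance at most $C|t-t'|$. So the rescaled processes converge jointly in law to $(U_a,U_b)$, in the uniform topology on compact sets.

The band corresponds to $z\ge\delta\Lambda^2$, and $\delta\Lambda^2\to z_0$. Consider the part of the band where $d(\lambda)>z_1\Lambda^{-2}$, with $z_1$ large. Its contribution to $\Lambda^{2/p-1}\mathbf E|Z|_p$ is at most $Cz_1^{1/p-1/4}$ for $p<\infty$, by (4.2). For $p=\infty$ it is at most $Cz_1^{-1/4}\sqrt{\ln z_1}$, by (4.3). Both bounds tend to zero as $z_1\to\infty$.

Equivalence of Gaussian moments gives uniform integrability. This proves (v) and the finiteness of $C_p$. Positivity is clear, and continuity follows by dominated convergence. ∎

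**4.2. Proof of Theorem 1.2.** Apply Lemma 4.1 to the bounds of Theorems 2.1 and 3.1. In these bounds $2\gamma N\sim(1\pm\eta)\ln T$, and $\delta$ equals $(1-\eta)\delta_T$ or $(1+\eta)^2\delta_T$. Such changes alter each of the expressions (i)–(v) by a factor whose limit tends to 1 as $\eta\to0$. In case (v) this uses the continuity of $C_p$. ∎

Every sequence of values of $T$ has a subsequence along which $\delta_T\ln^2T$ converges in $[0,\infty]$. Hence, under the assumptions of Theorem 1.2, for all $1\le p\le\infty$,
$$\Delta_p(T)\sim M\sqrt{\frac{2\pi}T}\;\Psi_p\Big(\Big[\frac{\ln T}{2\gamma}\Big],\delta_T\Big). \tag{4.4}$$

**Proof of Theorem 1.1.** An arbitrary bounded region $G\supset[a,b]$ lies between two ellipses with foci $a,b$, and the class $F$ decreases as $G$ grows. So it is enough to treat ellipses. In the convergent case (1.6) follows from Theorem 1.2 by the same subsequence argument. In the divergent case $d_T=1$. The upper bounds then follow from Theorem 2.1 and Lemma 4.1, and the lower bounds are (3.5). ∎

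**Proof of Corollary 1.1.** For $p>4$, the rates (1.6) and (1.3) agree exactly when $d_T\ln^2T$ is bounded, that is, when $D(L)=O(L^{-2})$. By (2.1) and (2.2) this is equivalent to $\tau(L)\ge cL^3$ for large $L$, and so to $w(t)=O(t^{1/3})$.

In the divergent case (1.6) reduces to (1.2). In the convergent case $d_T\to0$, and for $p\ge4$ the ratio of (1.6) to (1.2) tends to infinity. For $p=\infty$ this is seen by considering separately $d_T\ge1/\ln T$ and $d_T<1/\ln T$. ∎
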